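\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\E}{\mathrm E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ep}{\epsilon}
\newcommand{\vp}{\varphi}
\newcommand{\wt}{\widetilde}
\newcommand{\1}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Normal posterior limits for a support boundary\\ under Gaussian process priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In regression with one-sided errors, the average level of the boundary is
locally asymptotically exponential when the shape of the boundary is known.
We find its posterior limit when the shape is unknown and has the Gaussian
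smoothing-spline prior of integer order $s>d/2$ on the $d$-dimensional torus.
The design is quasi-uniform, and the error density is known and log-concave,
with logarithmic slope bounded between two negative constants. For every true
boundary of H\"older smoothness $\beta=s-d/2$, the marginal posterior is
asymptotically \emph{normal} in total variation, with standard deviation
$n^{-(\beta+d/2)/(\beta+d)}$ up to logarithmic factors. The proof uses no
expansion of the likelihood. It rests on a general theorem for these priors
and log-concave likelihoods, by which bounds on pointwise posterior variances
force exponential decay of posterior correlations. For the Brownian prior with
exponential errors and equidistant design we also determine the frequentist
behaviour. At every boundary of smoothness greater than $1/2$, constants
included, the posterior has spread of order $n^{-2/3}$ up to logarithms but
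lies at least a multiple of $n^{-1/3}$ above the truth. Its equal-tailed
credible intervals have limiting coverage zero.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Bernstein--von~Mises theorems in semiparametric models are usually derived
from a local expansion of the likelihood. In regular models the expansion is
quadratic and the marginal posterior is asymptotically normal; see Bickel and
Kleijn (2012) \cite{BK} and Castillo and Rousseau (2015) \cite{CR}, and Rosa
(2026) \cite{Rosa} for an approach through Stein's method. If the parameter
locates a jump at the edge of the support, the relevant expansion is
\emph{local asymptotic exponentiality} (LAE), due to Ibragimov and Has'minskii
(1981) \cite{IH}. In parametric models of this type Bayes estimators are
efficient while maximum likelihood in general is not \cite{CH,HP}. Kleijn and
Knapik (2012) \cite{KK} gave conditions under which the exponential posterior
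limit at rate $n^{-1}$ survives an infinite-dimensional nuisance parameter,
and used it to argue for Bayesian point estimation.

One motivation in \cite{KK} is the boundary regression model
\begin{equation}
\label{eq:model}
  Y_i=f(z_i)+e_i,\qquad f=\theta+\eta,\qquad e_i\ge0,
\end{equation}
with level $\theta$ and shape $\eta$. This model is LAE in $\theta$ for each
fixed $\eta$. However, $\eta$ also moves the edge of the support, which the
nuisance parameters in the two examples of \cite{KK} do not. The following
special case of our results shows how much this changes. We identify the level
by $\sum_i\eta(z_i)=0$.

\begin{theorem}
\label{thm:intro}
Let $z_i=i/n$ and let the errors be standard exponential. Give $\theta$ the
flat prior and let $\eta$ be a Brownian bridge, centred over the design.
Suppose that the true boundary is periodic and H\"older of order greater than
$1/2$. Let $\hat\theta_n$ and $\sigma_n^2$ be the posterior mean and variance
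of $\theta$. Then
\[
  \sup_A\bigl|\Pi(\theta\in A\mid Y)-N_{\hat\theta_n,\sigma_n^2}(A)\bigr|
  \stackrel{P_0}{\longrightarrow}0 .
\]
Moreover, for some $c>0$ and with probability tending to one,
$\sigma_n=n^{-2/3+o(1)}$ and $\hat\theta_n-\theta_0\ge cn^{-1/3}$.
\end{theorem}

The limit is normal although the likelihood is discontinuous. Its spread is,
up to logarithms, the minimax rate for boundaries of smoothness $1/2$ (Rei\ss\
and Selk (2017) \cite{RS}). Its centre is less accurate than the estimator
$\bar Y-1$. With standard normal errors and the same prior, by contrast, the
marginal posterior is exactly $N_{\bar Y,1/n}$.

The closest earlier work is by Rei\ss\ and Schmidt-Hieber (2020), in the
Poisson version of (\ref{eq:model}). In \cite{RSH1} they obtain $L^1$
contraction rates for Gaussian process priors. In \cite{RSH2} they obtain
limit shapes for histogram and compound Poisson priors, including a normal
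limit for $\int f$. For suitable piecewise constant boundaries those
posteriors remove the bias of the maximum likelihood estimator, whereas the
histogram posterior can lose coverage at a linear boundary. These limit
theorems use the piecewise constant form of the prior draws, which reduces the
posterior to explicit independent pieces. Other limit theorems for irregular
or log-concave posteriors, such as \cite{BG,Brunel}, concern a fixed
dimension. We know of no earlier limit shape for a Gaussian process prior on a
support boundary.

Such a posterior is a tilted Gaussian field conditioned to stay below $n$
obstacles, and we analyse it as a Gibbs measure. The main step is a
self-improving estimate. In suitable units, a Poincar\'e constant $\Lambda$
confines posterior correlations to distances of order $\Lambda^{1/(2s)}$. If
pointwise variances are bounded, the covariance operator then has norm about
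$\Lambda^{d/(2s)}$ at most. By a theorem of Klartag (2023) \cite{Klartag},
that norm controls $\Lambda$ up to a logarithm. Since $d<2s$, the constant
$\Lambda$ must be polylogarithmic, and normality follows.

Several ingredients come from mathematical physics. We use a semigroup form of
the covariance representation of Helffer and Sj\"ostrand (1994) \cite{HS}, the
passage from a spectral gap to spatial decay (see \cite{GZ}), and exponential
weights as in Combes and Thomas (1973) \cite{CT} and Davies (1995)
\cite{Davies}. The bias in Theorem~\ref{thm:intro} comes from a concavity
property of the type introduced by Griffiths, Hurst and Sherman (1970)
\cite{GHS}.

Section~\ref{sec:examples} states the results for model (\ref{eq:model}).
Section~\ref{sec:main} gives the general theorem and its corollary on
normality, which are proved in Section~\ref{sec:apn}.
Section~\ref{sec:proofs} proves the auxiliary inequalities and the theorems of
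Section~\ref{sec:examples}.

\subsection*{Notation and conventions}

The true boundary is $f_0$ and the law of the data is $P_0$. We write
$L=\log n$, with $n\ge3$. The tensor of derivatives of order $s$ is
$\nabla^s$. The class $C^\beta$ consists of the functions whose derivatives of
order $k=\lceil\beta\rceil-1$ are H\"older with exponent $\beta-k$. Positive
constants $c,C$ may change from line to line and never depend on $n$ or on the
data. We use three known facts about log-concave laws.
\begin{itemize}
\item[(F1)] Linear images of log-concave laws are log-concave. A real
log-concave $X$ satisfies $\|X\|_4\le C\|X\|_1$, and $\E e^{|X|/2}\le C$ if
$\E X^2=1$, with $C$ universal \cite[Section~5]{LV}.
\item[(F2)] If log-concave densities converge weakly to a law with a density,
they converge in total variation \cite[Proposition~2]{CS}.
\item[(F3)] For a log-concave density on an $n$-dimensional Euclidean space
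with covariance operator $\Sigma$, the best constant $C_P$ in
$\Var F\le C_P\E|\nabla F|^2$ satisfies
$C_P\le C\|\Sigma\|_{\rm op}\log n$, with $C$ universal \cite{Klartag}.
\end{itemize}

\section{Boundary regression with Gaussian process priors}
\label{sec:examples}

Fix integers $d\ge1$ and $s>d/2$, and put $\beta=s-d/2$. Define
\[
  \ell=\lceil n^{1/(\beta+d)}\rceil,\qquad
  \ep_n=\ell^{-\beta}\asymp n^{-\frac{\beta}{\beta+d}},\qquad
  \delta_n=\frac{\ell^{d/2}}{n}\asymp n^{-\frac{\beta+d/2}{\beta+d}} .
\]
We consider (\ref{eq:model}) under the following assumptions.
\begin{itemize}
\item[(D)] The design points $z_1,\dots,z_n\in(\RR/\ZZ)^d$ are distinct and may
depend on $n$. For a fixed $B$, each half-open cube of the grid of mesh
$1/\ell$ contains between $B^{-1}\ell^\beta$ and $B\ell^\beta$ of them.
\item[(E)] The errors are i.i.d.\ with known density $e^{-V}\1_{[0,\infty)}$,
where $V$ is convex with all slopes in
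$[\lambda_-,\lambda_+]\subset(0,\infty)$.
\item[(P)] The prior for $\theta$ is Lebesgue measure. Independently,
$\eta=W-n^{-1}\sum_iW(z_i)$, where $W$ is the centred Gaussian process whose
reproducing kernel Hilbert space consists of the mean-zero functions on the
torus, with squared norm $\int|\nabla^sg|^2$.
\end{itemize}
Condition (D) holds for regular grids, and with probability tending to one for
i.i.d.\ designs with density bounded away from zero and infinity. Condition (E)
includes the exponential law and all log-concave members of the error class in
\cite[Section~2.1]{KK}. For fixed $\eta$ it gives LAE, since the likelihood
ratio of $\theta_0+t/n$ to $\theta_0$ is
$\exp(te^{-V(0)}+o_{P_0}(1))\1\{t\le n\min_ie_i\}$. The prior in (P) is the
periodic smoothing-spline prior \cite{Wahba}. For $d=s=1$ it is the prior of
Theorem~\ref{thm:intro}.

For a continuous function $w$, not identically zero, we study
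\[
  \psi(f)=\frac1n\sum_{i=1}^nw(z_i)f(z_i),
\]
as in \cite{RS}. The choice $w=1$ gives $\theta$. The posterior mean and
variance of $\psi$ are denoted by $\hat\psi_n$ and $\sigma_n^2$.

\subsection{The limit shape}
\label{sub:shape}

\begin{theorem}
\label{thm:shape}
Assume (D), (E), (P) and $f_0\in C^\beta$. There exist a constant $C$ and
events $A_n$ such that, for all large $n$, $P_0(A_n^c)\le n^{-10}$ and on
$A_n$,
\begin{gather}
  \sup_z\int|f(z)-f_0(z)|\,d\Pi(f\mid Y)\le C\ep_n\log n,\label{eq:point}\\
  \frac{\delta_n}{C\log n}\le\sigma_n\le\delta_n(\log n)^C.\label{eq:spread}
\end{gather}
Furthermore, uniformly on $A_n$,
\begin{equation}
\label{eq:bvm}
  \sup_A\bigl|\Pi(\psi\in A\mid Y)-N_{\hat\psi_n,\sigma_n^2}(A)\bigr|\to0 .
\end{equation}
\end{theorem}

Note that $n^{-1}\ll\delta_n\ll n^{-1/2}$ by polynomial factors. Hence marginal
contraction at rate $n^{-1}$, which is condition (vi) of
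\cite[Theorem~3.1]{KK}, fails at every $f_0\in C^\beta$. The level in
\cite{KK} is identified by $\eta(0)=0$, so it equals $f(0)$. For that
parameter (\ref{eq:point}) gives a contraction rate, but we claim no limit
shape.

\subsection{Bias and coverage under the Brownian prior}
\label{sub:bias}

\begin{theorem}
\label{thm:bias}
Assume (P) with $d=s=1$, let $z_i=i/n$, and let the errors be standard
exponential. Let $w\ge0$. There is a $c>0$, depending only on $w$, such that
for every $\gamma>1/2$ and every $f_0\in C^\gamma$,
\[
  P_0\bigl(\hat\psi_n-\psi(f_0)\ge cn^{-1/3}\bigr)\to1 .
\]
Consequently, if intervals $I_n$ have posterior probability bounded away from
zero and length $o_{P_0}(n^{-1/3})$, then $P_0(\psi(f_0)\in I_n)\to0$.
\end{theorem}

By (\ref{eq:spread}) this applies to equal-tailed credible intervals of fixed
level, even after their lengths are multiplied by $n^a$ for any $a<1/3$. The
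reason is as follows. The posterior mean is unbiased on average over Brownian
boundaries, and it is a concave function of the observations. Removing the
Brownian roughness from the truth therefore raises it. So a prior that is
rougher than the truth, the usual protection against bias, here produces it.

Theorem~\ref{thm:intro} is the case $w=1$ of these two theorems. If the flat
prior for $\theta$ is replaced by a bounded, continuous, strictly positive
density, then by (\ref{eq:point}) the posterior changes by $o(1)$ in total
variation on $A_n$. Thus (\ref{eq:bvm}), with the same $\hat\psi_n$ and
$\sigma_n$, and the loss of coverage persist. We do not determine the bias for
$s>1$, nor the exact logarithmic factors in (\ref{eq:spread}).

\section{General results}
\label{sec:main}

The results of this section are deterministic and do not require a jump in the
likelihood. They are stated on the enlarged torus $T=(\RR/\ell\ZZ)^d$, where
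$\ell$ is now an arbitrary large integer. A \emph{cell} is a half-open unit
cube with integer vertices. Let $x_1,\dots,x_n\in T$ be distinct, and let
$m=\sum_im_i\delta_{x_i}$, with $m_i>0$, give every cell a mass in
$[B^{-1},B]$. We identify $\RR^n$ with $L^2(m)$. Gradients and Brownian motions
on $\RR^n$ refer to this inner product.

Put $[g,h]=\int_T\nabla^sg\cdot\nabla^sh\,dx$. For $\vp\in\RR^n$ let $\wt\vp$
be the function in the Sobolev space $H^s(T)$ that minimizes $[g,g]$ subject
to $g(x_i)=\vp_i$. The map $\vp\mapsto\wt\vp$ is linear, and
\begin{equation}
\label{eq:spline}
  [\wt\vp,g]\ \text{ depends on $g$ only through }\ g(x_1),\dots,g(x_n).
\end{equation}

\begin{definition}
\label{df:spline}
A probability measure $\pi$ on $\RR^n$ is a \emph{log-concave spline
posterior} if it has a density proportional to $e^{-H}$, where
\[
  H(\vp)=\tfrac12[\wt\vp,\wt\vp]+\sum_{i=1}^nU_i(\vp_i)
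\]
and each $U_i:\RR\to(-\infty,\infty]$ is convex and lower semicontinuous.
\end{definition}

For $F:\RR^n\to\RR$ we write $\|\nabla F\|^2=\E_\pi\int|\nabla F|^2\,dm$.

\begin{theorem}[Decay of posterior correlations]
\label{thm:decay}
There are constants $c,C,\ell_0$, depending only on $d,s,B$, with the
following property. Let $\ell\ge\ell_0$, and let $\pi$ be a log-concave spline
posterior with $\max_i\Var_\pi\vp_i\le D^2$, where $D\ge1$. Put
$\Lambda=(D^2\log n)^{2s/\beta}$. If the polynomials $F$ and $G$ depend on two
sets of design points at distance at least $r\ge0$, then
\begin{equation}
\label{eq:decay}
  |\Cov_\pi(F,G)|\le C\Lambda\exp\bigl(-cr\Lambda^{-1/(2s)}\bigr)\,
  \|\nabla F\|\,\|\nabla G\| .
\end{equation}
\end{theorem}

\begin{corollary}[Normality without a likelihood expansion]
\label{cor:normal}
Consider a sequence of measures as in Theorem~\ref{thm:decay}, with $d,s,B$
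fixed. Let $\Psi=\int w\vp\,dm$, with $\max_i|w_i|$ bounded, and let
$v=\Var_\pi\Psi$. Then $v\le C\Lambda\ell^d$. If
$\Lambda^4\ell^d/v^{3/2}\to0$, the law of $(\Psi-\E_\pi\Psi)/\sqrt v$ converges
to $N_{0,1}$ in total variation.
\end{corollary}

The $U_i$ need not be finite, smooth or strictly convex. This matters for
exponential errors, where they are linear wherever they are finite. To apply
the corollary one needs an upper bound for pointwise variances and a lower
bound for $v$. Both may be off by a small power of $\ell$.

\section{Asymptotic posterior normality}
\label{sec:apn}

Subsection~\ref{sub:energy} states two inequalities for functions on $T$.
Subsection~\ref{sub:decay} uses them to prove Theorem~\ref{thm:decay}, and
Subsection~\ref{sub:clt} deduces Corollary~\ref{cor:normal}.

\subsection{Weighted energy estimates}
\label{sub:energy}

All cubes below are unions of cells, and $\|\cdot\|_I$ is the norm of
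$L^2(I,dx)$.

\begin{lemma}
\label{lem:local}
(i) There is a $\rho_0$ such that, for every cube $I$ of side
$\rho\in[\rho_0,\ell]$ and every $g\in H^s(I)$,
\[
  \sup_I|g|\le C\Bigl(\rho^{-d}\int_I|g|\,dm+\rho^\beta\|\nabla^sg\|_I\Bigr).
\]
(ii) Given $0<\omega_-\le\omega_+$, there is an integer $\rho_1$ with the
following property. Let $I$ have side $\rho_1$, let
$\omega_-\le\omega\le\omega_+$ on $I$, and let $u\ge0$. If every cell of $I$
contains a point at which $g\le u$, then
\[
  \int_I\omega g\,dm\le-c\sup_I|g|+C\bigl(u+\|\nabla^sg\|_I\bigr).
\]
\end{lemma}

Given a nonempty $S\subset T$ and $\kappa>0$, mollify $\dist(\cdot,S)$ at scale
$1/\kappa$. The result $\varrho$ satisfies
$|\varrho-\dist(\cdot,S)|\le1/\kappa$ and $|\nabla^j\varrho|\le C\kappa^{j-1}$
for $1\le j\le s$. We call $\chi=e^{\pm\kappa\varrho}$ a \emph{weight of rate
$\kappa$}. It satisfies $|\nabla^j\chi|\le C\kappa^j\chi$ for $j\le s$. The
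constant function $1$ counts as a weight of rate zero.

\begin{lemma}
\label{lem:weight}
There are $\kappa_0,C_1>0$ such that, for all weights of rate
$\kappa\le\kappa_0$ and all $g\in H^s(T)$,
\[
  [g,\chi^2g]\ge\frac14\int\chi^2|\nabla^sg|^2\,dx
  -C_1\kappa^{2s}\int\chi^2g^2\,dm .
\]
\end{lemma}

Both lemmas are proved in Subsection~\ref{sub:prooflemmas}.

\subsection{Decay of correlations}
\label{sub:decay}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
\emph{Step 1: smoothing.} The Moreau envelopes of the $U_i$ are convex, have
Lipschitz derivatives and increase to the $U_i$. The corresponding potentials
$H_k$ increase to $H$. Choose $\vp^0$ with $H(\vp^0)<\infty$, and a sphere
around it on which $H>H(\vp^0)+1$. By compactness, $H_k>H_k(\vp^0)+1$ on this
sphere for large $k$, so $H_k$ grows at least linearly. By dominated
convergence, all moments of the associated measures converge to those of
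$\pi$. A further mollification changes the potentials by a uniformly small
amount. At the cost of doubling $D$, we may thus assume that the $U_i$ are
smooth with bounded second derivatives.

\emph{Step 2: decay in terms of the Poincar\'e constant.} Let
$\Gamma=\max(C_P,\Gamma_0)$, where $C_P<\infty$ is the Poincar\'e constant of
$\pi$ and $\Gamma_0$ is a large constant. Define $\kappa$ by
$C_1\kappa^{2s}=1/(2\Gamma)$, so that $\kappa\le\kappa_0$. Let $P_t$ be the
semigroup of the Langevin diffusion
\[
  d\vp_t=-\nabla H(\vp_t)\,dt+\sqrt2\,dB_t,
\]
which is reversible for $\pi$. By the spectral theorem,
\begin{equation}
\label{eq:rep}
  \Cov_\pi(F,G)=\int_0^\infty J_t\,dt,\qquad
  |J_t|\le e^{-t/\Gamma}\|\nabla F\|\,\|\nabla G\|,
\end{equation}
where $J_t=\E_\pi\langle\nabla P_tF,\nabla G\rangle$. Differentiating the flow
with respect to its starting point gives
$J_t=\E\langle\nabla F(\vp_t),a_t\rangle$. Here the diffusion is stationary,
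$a_0$ is $\nabla G$ at its starting point, and
$\dot a_t=-\nabla^2H(\vp_t)a_t$.

Let $S$ be the set of design points on which $G$ depends, and take
$\chi=e^{\kappa\varrho}$. By (\ref{eq:spline}), convexity of the $U_i$ and
Lemma~\ref{lem:weight},
\[
  \frac12\frac{d}{dt}\int\chi^2a_t^2\,dm
  =-[\wt a_t,\chi^2\wt a_t]-\sum_iU_i''(\vp_{t,i})\chi(x_i)^2a_{t,i}^2
  \le\frac1{2\Gamma}\int\chi^2a_t^2\,dm .
\]
We have $\chi\le e$ on $S$ and $\chi\ge e^{\kappa r-1}$ at the points on which
$F$ depends. Hence
\[
  |J_t|\le e^{2-\kappa r+t/(2\Gamma)}\|\nabla F\|\,\|\nabla G\| .
\]
Take the geometric mean of this bound and the one in (\ref{eq:rep}), and
integrate over $t$:
\begin{equation}
\label{eq:gamma}
  |\Cov_\pi(F,G)|\le4e\,\Gamma e^{-\kappa r/2}\|\nabla F\|\,\|\nabla G\| .
\end{equation}

\emph{Step 3: a bound for the Poincar\'e constant.} For $a\in\RR^n$ and a cell
$I$, put $X_I=\int_Ia\vp\,dm$ and $|a|_I^2=\int_Ia^2\,dm$. The variance
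assumption gives $\Var X_I\le CD^2|a|_I^2$. Together with (\ref{eq:gamma}),
\[
  |\Cov(X_I,X_{I'})|\le C|a|_I|a|_{I'}
  \min\bigl(D^2,\Gamma e^{-\kappa\dist(I,I')/2}\bigr).
\]
For fixed $I$, the sum of the minima over $I'$ is at most
$CD^2(\kappa^{-1}\log\Gamma)^d$, as one sees by splitting at distance
$4\kappa^{-1}\log\Gamma$. By the Schur test, the same quantity bounds the norm
of the covariance operator of $\pi$. Now (F3) yields
\[
  \Gamma\le CLD^2\,\Gamma^{d/(2s)}(\log\Gamma)^d .
\]
Since $1-d/(2s)=\beta/s$ and $(\log\Gamma)^d\le C\Gamma^{\beta/(2s)}$, it
follows that $\Gamma\le C\Lambda$. Substitution in (\ref{eq:gamma}) proves
(\ref{eq:decay}).
\end{proof}

\subsection{Marginal posterior normality}
\label{sub:clt}

\begin{proof}[Proof of Corollary~\ref{cor:normal}]
The bound for $v$ is (\ref{eq:decay}) with $F=G=\Psi$ and $r=0$.

Next we bound the third cumulant. Let $X_I=\int_Iw(\vp-\E\vp)\,dm$. If the
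centres of three cells have diameter $r$, one of them, say that of $I''$, is at
distance at least $r/2$ from both others. We have
$\|\nabla(X_IX_{I'})\|\le CD$ and $\|\nabla X_{I''}\|\le C$, so
\[
  |\E X_IX_{I'}X_{I''}|=|\Cov(X_IX_{I'},X_{I''})|
  \le CD\Lambda\exp\bigl(-cr\Lambda^{-1/(2s)}\bigr).
\]
Summing over all triples, and using $D\le\Lambda$ and $d<2s$, we obtain
\begin{equation}
\label{eq:third}
  |\E(\Psi-\E\Psi)^3|\le CD\Lambda^{1+d/s}\ell^d\le C\Lambda^4\ell^d .
\end{equation}

Put $X=(\Psi-\E\Psi)/\sqrt v$ and $K(t)=\log\E e^{tX}$, so that $K\ge0$. For
$|t|\le1/4$, the measure $\pi_t=e^{tX-K(t)}\pi$ is again a log-concave spline
posterior. By the Cauchy--Schwarz inequality and (F1),
\[
  \Var_{\pi_t}\vp_i\le\E_\pi\bigl[(\vp_i-\E_\pi\vp_i)^2e^{tX}\bigr]\le CD^2 .
\]
So (\ref{eq:third}) holds under $\pi_t$, and
$\sup_{|t|\le1/4}|K'''(t)|\le C\Lambda^4\ell^d/v^{3/2}\to0$. Hence
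$K(t)\to t^2/2$ on $[-1/4,1/4]$, and $X$ converges weakly to $N_{0,1}$. By (F1)
and (F2) the convergence holds in total variation.
\end{proof}

\section{Proofs}
\label{sec:proofs}

\subsection{Proofs of Lemmas~\ref{lem:local} and~\ref{lem:weight}}
\label{sub:prooflemmas}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Since $s>d/2$, the Sobolev and Poincar\'e inequalities and scaling give a
polynomial $P$ of degree less than $s$ with
\[
  R:=\sup_I|g-P|\le C\rho^\beta\|\nabla^sg\|_I .
\]
Put $p=\sup_I|P|$. By equivalence of norms on polynomials,
$\int_I|P|\,dx\ge c\rho^dp$, and the oscillation of $P$ on a cell is at most
$Cp/\rho$. For $\rho\ge\rho_0$ it follows that $\int_I|P|\,dm\ge c\rho^dp$.
This proves (i).

In (ii) we have $P\le u+R+Cp/\rho$ throughout $I$. Also
$\omega P\le-\omega_-|P|+(\omega_-+\omega_+)P_+$. Therefore
\[
  \int_I\omega g\,dm\le\rho^d\bigl(-cp+C(u+R+p/\rho)\bigr).
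\]
Choose $\rho=\rho_1$ large, and use $p\ge\sup_I|g|-R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
The case $\kappa=0$ is trivial. Otherwise put
$b_j=\kappa^{s-j}\|\chi\nabla^jg\|_T$. Leibniz's rule gives
$[g,\chi^2g]\ge b_s^2-Cb_s\sum_{j<s}b_j$. For $0<j<s$, one integration by parts
gives $b_j^2\le Cb_{j-1}(b_{j+1}+b_j)$. Thus
$b_j\le\alpha b_{j+1}+C_\alpha b_{j-1}$ for every $\alpha>0$. By induction on
$j$ we get $b_j\le\alpha b_{j+1}+C_\alpha b_0$ for every $\alpha>0$, and hence
$b_j\le\alpha b_s+C_\alpha b_0$ for all $j<s$. Consequently
\[
  [g,\chi^2g]\ge\tfrac12b_s^2-C\kappa^{2s}\int\chi^2g^2\,dx .
\]
For $\kappa\le1$, the weight varies by a bounded factor on cubes of side
$\rho_0$. Lemma~\ref{lem:local}(i) then gives
$\int\chi^2g^2\,dx\le C(\int\chi^2g^2\,dm+b_s^2)$. The assertion follows for
small $\kappa_0$.
\end{proof}

\subsection{Proofs of Subsection~\ref{sub:shape}}

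The pointwise variance bound comes from the next lemma, which is stated in the
setting of Section~\ref{sec:main}.

\begin{lemma}
\label{lem:point}
There are $r_0,C>0$, depending only on $d,s,B,\lambda_\pm$, such that the
following holds for large $\ell$. Let $U_i(t)=m_iu_i(t)$ for $t\le y_i$ and
$U_i(t)=\infty$ for $t>y_i$, where $u_i:\RR\to\RR$ is convex with slopes in
$[-\lambda_+,-\lambda_-]$. Let $h$ be smooth on $T$, with $|\Delta^sh|\le r_0$
and $h(x_i)\le y_i$ for all $i$. Suppose that every cell contains an $x_i$ with
$y_i-h(x_i)\le M$. Then
\[
  \sup_{x\in T}\E_\pi|\wt\vp(x)-h(x)|\le C(M+L).
\]
\end{lemma}

\begin{proof}
Put $N=M+L$. By mollification we may assume that the $u_i$ are smooth. Replace
the constraint $\vp\le y$ by the penalty
\[
  Q_k(\vp)=\frac k2\int(\vp-y)_+^2\,dm,
\]
and call the resulting measure $\pi_k$. By dominated convergence it suffices to
bound
\[
  D=\sup_x\E_{\pi_k}|\wt\vp(x)-h(x)|
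\]
for all large $k$. We may assume that $\E_{\pi_k}\max_i(\vp_i-y_i)_+\le1$. We
may also assume that $D\ge N$ and that $D$ exceeds any given constant.

\emph{Step 1: a reference measure.} Let $\tau\in(0,1]$ be a constant, chosen
below. Let $\nu$ be the Gaussian law on $\RR^n$ with density proportional to
$\exp(-\frac12[\wt\zeta,\wt\zeta]-\frac\tau2\int\zeta^2\,dm)$.
Lemma~\ref{lem:local}(i) gives
$\wt\zeta(x)^2\le C([\wt\zeta,\wt\zeta]+\int\zeta^2\,dm)$, so
$\Var_\nu\wt\zeta(x)\le C/\tau$. Hence $\nu(\max_i\zeta_i\le M_1)\ge1/2$ for
$M_1=C\sqrt{L/\tau}$. Let $\nu_k$ be the probability measure proportional to
$e^{-Q_k(\zeta+h-M_1)}\nu$. Because $h\le y$ at the design points, the penalty
vanishes when $\max_i\zeta_i\le M_1$. Therefore $\nu_k\le2\nu$.

\emph{Step 2: coupling.} Run the stationary Langevin diffusions $\vp_t$ for
$\pi_k$ and $\zeta_t$ for $\nu_k$ with the same Brownian motion. Put
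\[
  g=g_t=\wt\vp_t-h-\wt\zeta_t+M_1 .
\]
The noise cancels in $g$. At each design point, the difference
$\nabla Q_k(\vp)-\nabla Q_k(\zeta+h-M_1)$ has the sign of $g$. Write
$\lambda_i=-u_i'(\vp_{t,i})\in[\lambda_-,\lambda_+]$. For a weight $\chi$ of
small rate $\kappa$, we obtain from (\ref{eq:spline}) that
\begin{equation}
\label{eq:ode}
  \frac12\frac d{dt}\int\chi^2g^2\,dm\le-[g+h,\chi^2g]
  +\int\chi^2\lambda g\,dm+\tau\int\chi^2\zeta g\,dm .
\end{equation}

We bound the terms on the right. Every cell contains a point at which $g$ is at
most
\[
  u=M+M_1+\max_i|\zeta_i|+\max_i(\vp_i-y_i)_+,
\]
and $\E u\le C_\tau N$. On each cube of side $\rho_1$, apply
Lemma~\ref{lem:local}(ii) with $\omega$ equal to $\lambda\chi^2$ divided by the
value of $\chi^2$ at the centre. For small $\kappa$ this $\omega$ lies in
$[\lambda_-/2,2\lambda_+]$. Summing over all such cubes and using Young's
inequality, we find a $c_1>0$ with
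\[
\begin{split}
  \int\chi^2\lambda g\,dm\le{}&-c_1\int\chi^2|g|\,(dm+dx)\\
  &+\frac18\int\chi^2|\nabla^sg|^2\,dx+C(u+1)\int\chi^2\,dx .
\end{split}
\]
Take $r_0=c_1$. Then $|[h,\chi^2g]|\le c_1\int\chi^2|g|\,dx$. Next, (F1)
applied to $\vp_i-h(x_i)$ gives $\|g(x_i)\|_2\le C\E|g(x_i)|+C_\tau N$, so that
\[
  \tau\,\E|\zeta_ig(x_i)|\le C\sqrt\tau\,\E|g(x_i)|+C_\tau N .
\]
Fix $\tau$ with $C\sqrt\tau\le c_1/2$. We then also have
$\E g(x_i)^2\le CD^2$.

Insert these bounds and Lemma~\ref{lem:weight} in (\ref{eq:ode}), take
expectations and average over $t\in[0,t_0]$. The average of the left side is at
least $-(2t_0)^{-1}\E\int\chi^2g_0^2\,dm$, which tends to zero. For large $t_0$
we conclude that
\begin{equation}
\label{eq:energy}
\begin{split}
  \mathcal E&:=\frac1{t_0}\int_0^{t_0}\E\Bigl(\int\chi^2|\nabla^sg_t|^2\,dx
  +\int\chi^2|g_t|\,dm\Bigr)dt\\
  &\le C(N+\kappa^{2s}D^2)\int\chi^2\,dx .
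\end{split}
\end{equation}

\emph{Step 3: localization.} Let the supremum defining $D$ be attained at
$x_*$. Then $\E|g_t(x_*)|\ge D-CN$ for all $t$. Suppose first that
$\rho=\lceil D^{1/(2s)}\rceil\le\ell$. Take $\kappa=\alpha/\rho$ for a small
constant $\alpha$, and $\chi=e^{-\kappa\varrho}$ with $S=\{x_*\}$. Since
$\int\chi^2\,dx\le C\kappa^{-d}$, (\ref{eq:energy}) gives
\[
  \rho^{-d}\mathcal E\le CX,\qquad X=\alpha^{-d}N+\alpha^{2\beta}D .
\]
The weight is bounded below on a cube of side $\rho$ containing $x_*$. By
Lemma~\ref{lem:local}(i) and $\rho^s\le C\sqrt D$,
\[
  D\le CN+C\rho^{-d}\mathcal E+C\rho^s(\rho^{-d}\mathcal E)^{1/2}
  \le C\bigl(X+\sqrt{DX}\bigr).
\]
Thus $D\le CX$, with $C$ independent of $\alpha$. A sufficiently small $\alpha$
gives $D\le CN$.

If instead $D>\ell^{2s}$, take $\chi=1$ and $\rho=\ell$. Then
$\rho^{-d}\mathcal E\le CN$, and the same argument applies with $X=N$.
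\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Write $\ep=\ep_n$ and rescale by
\[
  x_i=\ell z_i,\qquad m_i=\ep,\qquad \vp(x)=f(x/\ell)/\ep,\qquad y_i=Y_i/\ep .
\]
Let $\vp^*$ be the rescaled $f_0$. By (D), cells have $m$-mass in $[B^{-1},B]$.
Since $\ep^2\ell^{2s-d}=1$, we have $\int|\nabla^sf|^2=[\vp,\vp]$ for
$f\in H^s$. The prior density of the design values is therefore proportional to
$\exp(-\frac12[\wt\vp,\wt\vp])$. Their posterior has the form in
Lemma~\ref{lem:point}, with $u_i(t)=V(\ep(y_i-t))/\ep$, extended to $t>y_i$
with slope $-\lambda_-$. Moreover $n\psi=\Psi=\int w\vp\,dm$, where
$w_i=w(z_i)$.

\emph{Pointwise contraction.} The H\"older seminorm of order $\beta$ is the
same for $\vp^*$ and $f_0$. Convolve $\vp^*$ at scale $R$ with a smooth,
compactly supported kernel that reproduces polynomials of degree less than
$\beta$. The result differs from $\vp^*$ by at most $CR^\beta$, and its
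derivatives of order $2s$ are bounded by $CR^{\beta-2s}$. Fixing a large $R$
and subtracting a constant, we obtain $h$ with
\[
  \vp^*-C\le h\le\vp^*,\qquad|\Delta^sh|\le r_0 .
\]
Let $A_n$ be the event that every cell contains an $x_i$ with
$e_i\le M_0\ep L$. By (E), $P_0(e_i>t)\le e^{-\lambda_-t}$. Hence
$P_0(A_n^c)\le\ell^d\exp(-\lambda_-M_0L/B)\le n^{-10}$ for a large constant
$M_0$. On $A_n$, Lemma~\ref{lem:point} applies with $M=CL$.

Given the design values, $\vp(x)-\wt\vp(x)$ is centred Gaussian under both
prior and posterior. Its variance is the supremum of $g(x)^2$ over all $g$ that
vanish on the design and satisfy $[g,g]\le1$. This is bounded, by
Lemma~\ref{lem:local}(i). With $\E$ denoting posterior expectation, we get
\begin{equation}
\label{eq:phi}
  \sup_x\E|\vp(x)-h(x)|\le CL,
\end{equation}
which proves (\ref{eq:point}). By (F1), Theorem~\ref{thm:decay} applies with
$D=CL$, so $\Lambda\le L^C$.

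\emph{A lower bound for the variance.} Fix a smooth $b\ge0$ with $[b,b]=1$,
supported inside a cube of side three and positive on its closed middle cell.
Choose at least $c\ell^d$ integer translates $b_k$ with disjoint supports, all
inside a region where the rescaled $w$ has constant sign and $|w|\ge c$. Put
\[
  \xi_k=\int\vp\,(-\Delta)^sb_k\,dx,\qquad\vp^\perp=\vp-\sum_k\xi_kb_k .
\]
Under the prior, the $\xi_k$ are independent standard normal variables given
$\vp^\perp$. Each observation involves at most one of them. So under the
posterior they remain independent given $\vp^\perp$, with densities of the form
\[
  p_k(t)\propto e^{-t^2/2-q_k(t)}\1\{t\le t_k\},
\]
where $q_k$ has Lipschitz constant at most $C$. For $0\le a\le1$ we have
$p_k(t-a)\ge p_k(t)e^{-a(|t|+C)}$. Integration over $a$ gives
$p_k(t)\le C(1+|t|)$.

By (\ref{eq:phi}) and $|[h,b_k]|\le C$, we have $\E|\xi_k|\le C_2L$ for some
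$C_2$. With posterior probability at least $1/2$, therefore, $p_k$ gives mass
at least $1/2$ to $[-4C_2L,4C_2L]$. On that interval $p_k\le CL$, so the
variance of $p_k$ is then at least $c/L^2$. It follows that
\[
  v=\Var\Psi\ge\sum_k\Bigl(\int wb_k\,dm\Bigr)^2\,\E\Var(\xi_k\mid\vp^\perp)
  \ge c\ell^d/L^2 .
\]

\emph{Conclusion.} Corollary~\ref{cor:normal} gives $v\le\ell^dL^C$. Since
$\sigma_n=\sqrt v/n$, this proves (\ref{eq:spread}). Also
$\Lambda^4\ell^d/v^{3/2}\le L^C\ell^{-d/2}\to0$. The corollary applies along
every sequence of data in $A_n$, which proves (\ref{eq:bvm}).
\end{proof}

\subsection{Proofs of Subsection~\ref{sub:bias}}

We keep the rescaling of the preceding proof. Now $\ell=\lceil n^{2/3}\rceil$
and $\ep=\ell^{-1/2}$. The $x_i$ have spacing $a=\ell/n$, which lies in
$[\ep,2\ep]$ for large $n$, and $\wt\vp$ is the piecewise linear interpolant.
For $y\in\RR^n$, let $\mu(y)$ be the mean vector of
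\[
  \pi_y(d\vp)\propto\exp\Bigl(-\tfrac12[\wt\vp,\wt\vp]+\int\vp\,dm\Bigr)
  \1\{\vp\le y\}\,d\vp .
\]
Functions added to $y$ are evaluated at the design points. After the
substitution $\vp\mapsto\vp-y$, these measures form an exponential family.
Hence $\mu$ is smooth, and for smooth $h$,
\begin{equation}
\label{eq:response}
  \frac{d}{dt}\mu_j(y+th)
  =h(x_j)+\Cov_{\pi_{y+th}}\Bigl(\vp_j,\int h''\wt\vp\,dx\Bigr).
\end{equation}
The gradient of $\vp\mapsto\int h''\wt\vp\,dx$ has entries bounded by
$2\|h''\|_\infty$. They vanish at distance greater than $a$ from the support of
$h''$.

\begin{lemma}
\label{lem:concave}
Each $\mu_j$ is concave and nondecreasing in every coordinate, and
$\mu(y+t)=\mu(y)+t$ for constants $t$. If $x_i<x_j<x_k$ are within distance
three of $x_j$, then
\begin{equation}
\label{eq:semi}
  \mu_j(y)\le\max(y_i,y_k)+9/2 .
\end{equation}
\end{lemma}

\begin{proof}
Equivariance under constants is immediate. Replace the constraint by the
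penalty $Q_K$. The Langevin drift in coordinate $j$ is then
\[
  \frac{\vp_{j-1}-2\vp_j+\vp_{j+1}}{a\ep}+1-K(\vp_j-y_j)_+ .
\]
For fixed noise and a small time step, every coordinate of an Euler step is
jointly concave and nondecreasing in $(\vp,y)$. These properties are preserved
under composition. So the expectation of the Euler scheme started at zero is
concave and nondecreasing in $y$. Letting the step tend to zero gives the same
for $P_t\vp_j(0)$.

By convexity of the potential, the functions $P_t\vp_j$ are Lipschitz uniformly
in $t$. They converge in $L^2$ to the stationary mean, and hence converge
pointwise. Let $t\to\infty$ and then $K\to\infty$ to obtain concavity and
monotonicity of $\mu_j$.

For (\ref{eq:semi}), integrate the derivative of the density of $\pi_y$ with
respect to $\vp_j$ over $\{\vp\le y\}$. The boundary term is nonnegative, so
$\mu_{j-1}-2\mu_j+\mu_{j+1}\ge-a\ep\ge-a^2$ for every $j$. Thus $\mu_j+x_j^2/2$
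is a convex sequence. Now use $\mu\le y$.
\end{proof}

In particular, $\mu$ is $1$-Lipschitz for the supremum norm. Let
$Z=(e_i/\ep)_i$ be the vector of rescaled errors.

\begin{lemma}
\label{lem:bias}
There is a universal $c>0$ such that $\E\mu_j(Z)\ge c$ for all $j$ and all
large $n$.
\end{lemma}

\begin{proof}
Let $W$ be the rescaled prior process, independent of $Z$, and put $y=W+Z$.
Modulo constants, the design values of $W$ have a density proportional to
$\exp(-\frac12[\wt\vp,\wt\vp])$. By Bayes' formula, the conditional law of $Z$,
given $y$ modulo constants, is the law of $y-\vp$ under $\pi_y$. Taking
expectations gives $\E Z=\E(y-\mu(y))$, that is,
\begin{equation}
\label{eq:unbiased}
  \E\mu_j(Z+W)=0 .
\end{equation}

Let $b$ be a fixed smooth function with values in $[0,1]$, translated so that
it equals one within distance one of $x_j$ and vanishes beyond distance two.
Let $\bar b$ be its average over $T$. We can write $W=\xi(b-\bar b)+W'$, where
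$\xi\sim N_{0,1/[b,b]}$ and $W'$ is centred and independent of $\xi$. The
function $G(t)=\E\mu_j(Z+tb)$ is concave. Jensen's inequality in $W'$,
equivariance and (\ref{eq:unbiased}) give
\[
  G(0)\ge\E G(\xi)\ge0 .
\]

The minimum of $Z$ over an interval of length one has expectation bounded by a
universal constant. Apply (\ref{eq:semi}) at the minimizers of $Z$ on
$[x_j-3,x_j-2]$ and $[x_j+2,x_j+3]$. This gives $G(t)\le C$. Applied at the
minimizers on $[x_j-1,x_j)$ and $(x_j,x_j+1]$, it gives $G(t)\le C+t$. These
two bounds, concavity and $G(0)\ge0$ imply
\[
  2G(0)-G(t)-G(-t)\ge(|t|-2C)_+ .
\]
Put $t=\xi$ and take expectations. We find $2G(0)\ge\E(|\xi|-2C)_+$, which is a
positive universal constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Put $F(y)=\int w\mu(y)\,dm$, so that $n\hat\psi_n=F(Z+\vp^*)$. Since $w\ge0$,
the function $F$ is concave and nondecreasing, and its ordinary partial
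derivatives satisfy $\sum_i\partial_iF=\int w\,dm\le C\ell$. By
Lemma~\ref{lem:bias},
\begin{equation}
\label{eq:mean}
  \E F(Z)\ge c\ell .
\end{equation}

\emph{Concentration.} On $A_n$, Lemma~\ref{lem:point} applies to $\pi_Z$ with
$h=0$, so Theorem~\ref{thm:decay} holds with $\Lambda\le L^C$. Let $b$ be the
bump of the preceding proof, centred at $x_i$. Use monotonicity and
(\ref{eq:response}), and sum (\ref{eq:decay}) over the cells. This gives
\[
  0\le\partial_iF(Z)\le\frac d{dt}F(Z+tb)\Big|_{t=0}\le L^C .
\]
By concavity, and by Lemma~\ref{lem:point} for both $\pi_Z$ and $\pi_0$,
\[
  \sum_iZ_i\,\partial_iF(Z)\le F(Z)-F(0)\le CL\ell .
\]
Independent standard exponential variables satisfy
$\Var\Phi(e)\le\E\sum_ie_i(\partial_i\Phi)^2$, the Poincar\'e inequality of the
Laguerre operator \cite{BGL}. Therefore
\[
\begin{split}
  \Var F(Z)&\le\ep^{-1}\E\sum_iZ_i\bigl(\partial_iF(Z)\bigr)^2\\
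  &\le\ell^{3/2}L^C+C\ep^{-2}\ell^2\,\E\bigl[\max_ie_i\,\1_{A_n^c}\bigr]
  =o(\ell^2).
\end{split}
\]
With (\ref{eq:mean}), this shows that $F(Z)\ge c\ell/2$ with probability
tending to one.

\emph{The true boundary.} We may assume that $\gamma\le1$. The H\"older
seminorm of order $\gamma$ of $\vp^*$ is at most $C\ell^{1/2-\gamma}$.
Mollification at scale one gives an $h$ with
\[
  \|\vp^*-h\|_\infty+\|h''\|_\infty\le C\ell^{1/2-\gamma}.
\]
On $A_n$, for $0\le t\le1$, Lemma~\ref{lem:point} applies to $\pi_{Z+th}$ with
$th$ in place of $h$. By (\ref{eq:response}), and (\ref{eq:decay}) with $r=0$,
\[
  \Bigl|F(Z+h)-F(Z)-\int wh\,dm\Bigr|\le L^C\ell\,\|h''\|_\infty=o(\ell).
\]
By the Lipschitz property of $\mu$, replacing $h$ by $\vp^*$ changes the left
side by $o(\ell)$. Hence, on $A_n$,
\[
  n\bigl(\hat\psi_n-\psi(f_0)\bigr)=F(Z)+o(\ell).
\]
Since $\ell/n\ge n^{-1/3}$, the first assertion follows.

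Finally, by Chebyshev's inequality, an interval of posterior probability at
least $\alpha>0$ contains a point within $2\sigma_n/\sqrt\alpha$ of
$\hat\psi_n$. By (\ref{eq:spread}), $\sigma_n=o_{P_0}(n^{-1/3})$. If its length
is also $o_{P_0}(n^{-1/3})$, the interval lies entirely above $\psi(f_0)$ with
probability tending to one.
\end{proof}

\end{document}
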